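\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remarks}[theorem]{Remarks}

\title{Asymptotic independence and reconstruction for the quadratic variations process of some fractional Brownian sheets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In R\'eveillac's central limit theorem, the quadratic variations of a fractional Brownian sheet with Hurst indices $(\alpha,\beta)$ produce a noise independent of the sheet. We prove that for $\alpha+\beta<1$ the whole array of the $n^2$ squared increments is asymptotically independent of the sheet, and that the constant $1$ cannot be increased. If $\alpha+\beta>1$, $\alpha\vee\beta>\frac34$ and $\alpha\wedge\beta\ne\frac12$, the array asymptotically determines the sample path up to a global sign, even when its functional limit is independent of the sheet. If moreover $\alpha\wedge\beta\le\frac56$, the optimal reconstruction error is $n^{1-\alpha-\beta}$ up to logarithmic factors.
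\end{abstract}

\section{Introduction}

Let $W$ be a fractional Brownian sheet with Hurst indices $(\alpha,\beta)\in(0,1)^2$, and let $\Delta_{i,j}W$ be its increment over the square $[\frac{i-1}n,\frac in]\times[\frac{j-1}n,\frac jn]$. Its weighted quadratic variations process is
\begin{equation}\label{eq:X}
X^n_{(s,t)}(f):=n^{-1}\sum_{i=1}^{[ns]}\sum_{j=1}^{[nt]}f\big(W_{(\frac{i-1}n,\frac{j-1}n)}\big)\big(n^{2(\alpha+\beta)}|\Delta_{i,j}W|^2-1\big).
\end{equation}
For $\alpha,\beta<\frac12$, $\alpha+\beta>\frac12$ and regular $f$, R\'eveillac \cite{R} proved that the finite-dimensional laws of $X^n(f)$ converge stably to those of a multiple of $\int f(W)\,dB$, where $B$ is a Brownian sheet independent of $W$. The new noise comes from the unweighted process $X^n(1)$, whose finite-dimensional marginals become independent of $W$.

In this paper we ask how far this independence can be strengthened. The process $X^n(1)$ generates the $\sigma$-field
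$$\G_n:=\sigma\big(|\Delta_{i,j}W|,\ 1\le i,j\le n\big),$$
so the strongest form of the statement is that every $\G_n$-measurable statistic becomes independent of $W$. We obtain the following results.
\begin{itemize}
\item This holds if $\alpha+\beta<1$, or if one index equals $\frac12$ (Theorem \ref{th:ind}). Consequently, under the hypotheses of \cite{R}, the weights in (\ref{eq:X}) behave as if they came from an independent sheet, even conditionally on $\G_n$ (Corollary \ref{cor}).
\item It fails if $\alpha+\beta>1$, $\alpha\vee\beta>\frac34$ and $\alpha\wedge\beta\neq\frac12$. In this case we reconstruct the path of $W$ from $\G_n$, uniformly and up to a global sign (Theorem \ref{th:rec}).
\item If $\alpha+\beta\ge1$, no reconstruction has an error of smaller order than $n^{1-\alpha-\beta}$ (Theorem \ref{th:low}). Ours attains this bound up to logarithms when $\alpha\wedge\beta\le\frac56$.
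\end{itemize}
Thus, when $\alpha\vee\beta>\frac34$, there is a transition from independence to reconstruction on the line $\alpha+\beta=1$.

The known limit theorems do not detect this line. R\'eveillac, Stauch and Tudor \cite{RST} showed that the renormalized quadratic variations are asymptotically Gaussian exactly when $\alpha\wedge\beta\le\frac34$. In the same range, Pakkanen and R\'eveillac \cite[Theorem 2.4]{PR} proved functional convergence, jointly with $W$, to a fractional Brownian sheet independent of $W$. They also treated partial sums of more general functions of one increment. To our knowledge, no result was available for arbitrary statistics of the unsigned increments. The closest question we know of is that of Garban and Sep\'ulveda \cite{GS}, who found a transition for the reconstruction of the Gaussian free field from its values modulo a constant. For the free field, Lupu \cite{L} describes the signs given the absolute values by a percolation model. That description relies on ferromagnetic interactions and we do not use it.

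To prove independence we derive a differential equation for a characteristic function, as in \cite{NN,R}. The Malliavin integration by parts formula is replaced by the resampling of one sign, in the manner of Stein's method, so that no regularity of the statistic is needed. The reconstruction borrows two ideas: estimating a signal up to its sign by a leading eigenvector, as in phase retrieval \cite{NJS}, and synchronizing local signs on a grid, as in \cite{A}. It also requires a correction of the bias to high order, which allows us to reach the line $\alpha+\beta=1$ for every value of $\alpha\vee\beta>\frac34$.

Section \ref{s:prel} fixes the notations. The results are stated and proved in Section \ref{s:main}, using lemmas whose proofs are given in Section \ref{s:lem}.

\section{Preliminaries and notations}\label{s:prel}

The letters $c,C$ denote positive constants which may change from line to line and do not depend on the size of any grid or box. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms and $\|\cdot\|_p$ for the norm of $L^p(\P)$.

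\subsection{The sheet and its increments}

The sheet $W$ is the continuous centered Gaussian process on $\R^2$ with
$$\E[W_{(s,t)}W_{(s',t')}]=\tfrac14\big(|s|^{2\alpha}+|s'|^{2\alpha}-|s-s'|^{2\alpha}\big)\big(|t|^{2\beta}+|t'|^{2\beta}-|t-t'|^{2\beta}\big).$$
Its paths are locally H\"older continuous of every order less than $\alpha\wedge\beta$. Let $\mathcal F:=\sigma(W_z,\ z\in[0,1]^2)$, $\Lambda:=\{1,\dots,n\}^2$, and
$$\xi_x:=n^{\alpha+\beta}\Delta_{i,j}W,\qquad x=(i,j)\in\Z^2.$$
We call $(\xi_{i,j})_j$ the $i$th column. The field $\xi$ is stationary and its law does not depend on $n$. Its covariance is $\rho:=\rho_\alpha\otimes\rho_\beta$, where $\rho_H(k):=\frac12(|k+1|^{2H}+|k-1|^{2H}-2|k|^{2H})$. We have
\begin{equation}\label{eq:rho}
|\rho_H(k)|\asymp(1+|k|)^{2H-2},\qquad k\in\Z,\quad H\ne\tfrac12,
\end{equation}
and for $H>\frac12$ the function $\rho_H$ is positive and decreasing in $|k|$. The numbers $\rho_H(k)$ are the Fourier coefficients of
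$$g_H(\lambda)=c_H(1-\cos\lambda)\sum_{k\in\Z}|\lambda+2\pi k|^{-1-2H},\qquad|\lambda|\le\pi.$$
This function is smooth away from $0$. Isolating the term $k=0$ gives
\begin{equation}\label{eq:g}
g_H(\lambda)\asymp|\lambda|^{1-2H},\qquad|(1/g_H)'(\lambda)|\le C|\lambda|^{2H-2}.
\end{equation}
For a summable array $a$ put $\hat a(\lambda):=\sum_xa_xe^{\ii\langle x,\lambda\rangle}$. The indicator $\one$ of $\{1,\dots,L\}$ satisfies $|\hat\one(\lambda)|\le C(L\wedge|\lambda|^{-1})$, so
\begin{equation}\label{eq:dual}
\int_{-\pi}^\pi\frac{|\hat\one(\lambda)|^2}{g_H(\lambda)}\,d\lambda\le CL^{2-2H}.
\end{equation}
The matrix $\Gamma^H_L:=(\rho_H(j-j'))_{1\le j,j'\le L}$ satisfies
\begin{equation}\label{eq:Gamma}
\Gamma^H_L\ge cL^{-1}I,\qquad\text{and}\qquad\Gamma^H_L\ge cI\ \text{ if }H>\tfrac12.
\end{equation}
Indeed, a unit vector $a\in\R^L$ has $|\hat a|^2\le L$, so at least half of the mass of $|\hat a|^2$ lies in $\{|\lambda|>1/L\}$, where $g_H\ge c/L$. If $H>\frac12$, then $g_H\ge c$ everywhere.

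\subsection{The dual field and Wiener chaos}

Let $g:=g_\alpha\otimes g_\beta$. The map $\xi_x\mapsto e^{\ii\langle x,\cdot\rangle}$ identifies the complexified Gaussian space of $\xi$ with $L^2(g\,d\lambda/4\pi^2)$. Since $1/g$ is integrable and even, $e^{\ii\langle x,\cdot\rangle}/g$ corresponds to a real Gaussian variable $\eta_x$. Then
$$\E[\xi_x\eta_y]=1_{\{x=y\}},\qquad\E[\eta_x\eta_y]=r(x-y),\qquad r:=r_\alpha\otimes r_\beta,$$
where $r_H$ is the sequence of Fourier coefficients of $1/g_H$.

If $H>\frac12$, then $1/g_H$ is absolutely continuous on the circle, with derivative in $L^p$ for some $p>1$. Hence $r_H\in\ell^1$, by the Hausdorff--Young and H\"older inequalities. If $H\le\frac12$, then $\rho_H\in\ell^1$, and $1/g_H\in L^p$ for some $p\in(1,2]$, so that $r_H\in\ell^{p/(p-1)}$. In all cases there is an integer $q_0\ge2$ such that
\begin{equation}\label{eq:sum}
\sum_{x\in\Z^2}\big(|\rho(x)r(x)|+|\rho(x)|^{q_0}+|r(x)|^{q_0}\big)<\infty.
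\end{equation}

We write $\wick{Y_1\cdots Y_k}$ for the Wick product of centered Gaussian variables, and refer to \cite{J} for the facts below. Wick products of different orders are orthogonal, and $\E[\wick{Y_1\cdots Y_k}\,\wick{Y'_1\cdots Y'_k}]$ is the permanent of $(\E[Y_iY_j'])$. The product formula gives
\begin{equation}\label{eq:prod}
(\xi_x^2-1)(\xi_y^2-1)=\wick{\xi_x^2\xi_y^2}+4\rho(x-y)\,\wick{\xi_x\xi_y}+2\rho(x-y)^2.
\end{equation}
On the $k$th chaos, $\|F\|_p\le(p-1)^{k/2}\|F\|_2$ for $p\ge2$. Finally, let $Y,Y'$ be jointly Gaussian centered vectors, each with covariance at least $\tau I$. If $F(Y)$ and $F'(Y')$ have no chaos component of order less than $k$, Gebelein's inequality reads
\begin{equation}\label{eq:geb}
|\E[F(Y)F'(Y')]|\le\big(\tau^{-1}\|\E[YY'^T]\|\big)^k\,\|F(Y)\|_2\|F'(Y')\|_2.
\end{equation}

\section{Independence and reconstruction}\label{s:main}

\begin{theorem}\label{th:ind}
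Assume that $\alpha+\beta<1$, or that $\frac12\in\{\alpha,\beta\}$. For every integrable $\mathcal F$-measurable random variable $Z$,
$$\E[Z\,|\,\G_n]\underset{n\to\infty}\longrightarrow\E[Z]\quad\text{in }L^1.$$
Equivalently, $\mathrm{Cov}(\varphi(X^n(1)),Z)\to0$ uniformly over all measurable functionals $\varphi$ with $|\varphi|\le1$.
\end{theorem}

\begin{theorem}\label{th:rec}
Assume that $\alpha+\beta>1$, $\alpha\vee\beta>\frac34$ and $\alpha\wedge\beta\ne\frac12$. Let $\kappa:=(3(\alpha\wedge\beta)-\frac52)_+$. There exist $\G_n$-measurable processes $\widehat W^n$ and a constant $C$ such that
$$\P\Big(\min_\pm\sup_{z\in[0,1]^2}|W_z\pm\widehat W^n_z|\le n^{1-\alpha-\beta+\kappa}(\log n)^C\Big)\underset{n\to\infty}\longrightarrow1.$$
The exponent $1-\alpha-\beta+\kappa$ is negative, and $\kappa=0$ if $\alpha\wedge\beta\le\frac56$.
\end{theorem}

\begin{theorem}\label{th:low}
Assume that $\alpha+\beta\ge1$. There is a constant $C$ such that, for all $\G_n$-measurable random variables $w_n$ and all $\delta>0$,
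$$\limsup_{n\to\infty}\P\Big(\min_\pm|W_{(1,1)}\pm w_n|\le\delta n^{1-\alpha-\beta}\Big)\le C\delta.$$
\end{theorem}

For weighted variations we use the hypothesis of \cite{R}.

\medskip\noindent
\textbf{Hypothesis (H)}: $f\in\mathcal C^4(\R)$, and $\sup_{z\in[0,1]^2}\|f^{(k)}(W_z)\|_p<\infty$ for $0\le k\le4$ and all $p<\infty$.

\medskip\noindent
Let $W'$ be an independent copy of $W$. Define $\widetilde X^n(f)$ by (\ref{eq:X}), with the same increments $\Delta_{i,j}W$ but with $f(W')$ in place of $f(W)$.

\begin{corollary}\label{cor}
Let $\alpha,\beta<\frac12$ with $\alpha+\beta>\frac12$, and let $f$ satisfy \emph{\textbf{(H)}}. Let $z_1,\dots,z_m\in[0,1]^2$, let $\varphi:\R^m\to\R$ be bounded and Lipschitz, and let $h$ be bounded and measurable on $\mathcal C([0,1]^2)$. Then, in $L^1$,
$$\E\big[\varphi\big((X^n_{z_k}(f))_k\big)h(W)\,\big|\,\G_n\big]-\E\big[\varphi\big((\widetilde X^n_{z_k}(f))_k\big)h(W')\,\big|\,\G_n\big]\underset{n\to\infty}\longrightarrow0.$$
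\end{corollary}

\begin{remarks}\normalfont
\begin{itemize}
\item[1)] Under the hypotheses of Theorem \ref{th:rec}, $\E[Z|\G_n]\to Z$ for $Z=\cos W_{(1,1)}$. These hypotheses allow every value of $\alpha+\beta$ in $(1,2)$, so the constant $1$ in Theorem \ref{th:ind} is optimal.
\item[2)] For $\alpha\vee\beta>\frac34$, the three theorems show that consistent reconstruction up to sign is possible if and only if $\alpha+\beta>1$ and $\alpha\wedge\beta\ne\frac12$.
\item[3)] Take $\beta=\frac45$ and $\alpha\in\{\frac16,\frac14\}$. In both cases, by \cite[Theorem 2.4]{PR}, the renormalized process $X^n(1)$ converges to a fractional Brownian sheet with indices $(\frac12,\frac35)$ independent of $W$. Nevertheless Theorem \ref{th:ind} applies to the first case and Theorem \ref{th:rec} to the second.
\item[4)] Suppose that neither index equals $\frac12$. We do not decide whether independence holds on the line $\alpha+\beta=1$, or in the triangle $\alpha+\beta>1$, $\alpha\vee\beta\le\frac34$. We also do not know whether $\kappa$ can be removed when $\alpha\wedge\beta>\frac56$.
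\end{itemize}
\end{remarks}

The proofs of Theorems \ref{th:ind} and \ref{th:low} share one identity. Let
$$\A_x:=\sigma(\xi_x^2,\ \xi_y:\ y\in\Z^2\setminus\{x\}),$$
which contains $\G_n$. Lemma \ref{lem:psi} provides a stationary field $\psi$ with $\E[\psi_x|\A_x]=0$, which serves as a substitute for $\eta$. Let $F$ be a $\G_n$-measurable random function on $\R$ with $|F|,|F''|\le C$. Let $S=\sum a_y\xi_y$ be a finite sum. Since $F(S-a_x\xi_x)$ is $\A_x$-measurable, it is orthogonal to $\psi_x$. Taylor's formula therefore gives
\begin{equation}\label{eq:ibp}
\E[F(S)\psi_x]=a_x\E[F'(S)\xi_x\psi_x]+O(a_x^2),
\end{equation}
uniformly in $F$, $S$ and $x$.

\begin{proof}[Proof of Theorem \ref{th:ind}]
The variables $e^{\ii S}$, with $S$ a finite linear combination of values of $W$ on $[0,1]^2$, span a dense subspace of $L^1(\mathcal F)$. Fix such an $S$ and let $v:=\E[S^2]$. It suffices to show that
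\begin{equation}\label{eq:goal}
\E[Ge^{\ii S}]-e^{-v/2}\E[G]\longrightarrow0
\end{equation}
uniformly over complex $\G_n$-measurable $G$ with $|G|\le1$. Replacing each point $(s,t)$ by $([ns]/n,[nt]/n)$ gives $S_n=\sum_{x\in\Lambda}a_x\xi_x$, with $S_n\to S$ in $L^2$ and
$$|a_x|\le Cn^{-\alpha-\beta},\qquad|\hat a(\lambda)|\le Cn^{-\alpha-\beta}(n\wedge|\lambda_1|^{-1})(n\wedge|\lambda_2|^{-1}).$$

\noindent\textbf{The case $\alpha+\beta<1$.} Fix $\eps>0$. Let $\chi:\R^2\to[0,1]$ be smooth and even, with compact support disjoint from the axes. For large $n$, the formula $\hat b(\lambda)=g(\lambda)\hat a(\lambda)\chi(n\lambda)$ defines a real summable array $b$. Put $S'_n:=\sum_xb_x\eta_x$. By (\ref{eq:g}) and the change of variables $u=n\lambda$,
$$\|S_n-S_n'\|_2^2\le C\int_{\R^2}(1-\chi(u))^2(1\wedge u_1^{-2})(1\wedge u_2^{-2})|u_1|^{1-2\alpha}|u_2|^{1-2\beta}\,du.$$
The integral is finite when $\chi=0$, so we can choose $\chi$ to make the right-hand side at most $\eps^2$. Now $|\hat b|\le C_\eps n^{\alpha+\beta}$, and the support of $\hat b$ has measure at most $C_\eps n^{-2}$. Therefore
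$$\|b\|_{\ell^2}\le C_\eps n^{\alpha+\beta-1},\qquad|a_xb_x|\le C_\eps n^{-2},\qquad\sum_x|b_x|a_x^2\le C_\eps n^{-\alpha-\beta}.$$
For $t\in[0,1]$, apply (\ref{eq:ibp}) to $S_n$ and $F(y)=Ge^{\ii ty}$, multiply by $b_x$ and sum over $x$. Since $\|b\|_{\ell^2}\to0$, parts (b) and (c) of Lemma \ref{lem:psi} give
$$\E[Ge^{\ii tS_n}S_n']=\ii t\Big(\sum_xa_xb_x\Big)\E[Ge^{\ii tS_n}]+o(1),$$
uniformly in $G$ and $t$. Moreover $\sum a_xb_x=\E[S_nS'_n]$ differs from $v$ by at most $\eps\sqrt v+o(1)$. Thus $\phi(t):=\E[Ge^{\ii tS}]$ satisfies
$$|\phi'(t)+vt\phi(t)|\le(1+\sqrt v)\eps+o(1).$$
Integrating the derivative of $e^{vt^2/2}\phi(t)$ gives the same bound for $|\phi(1)-e^{-v/2}\phi(0)|$. As $\eps$ is arbitrary, (\ref{eq:goal}) follows.

\medskip\noindent\textbf{The case $\alpha=\frac12$.} The columns of $\xi$ are independent, and the variables $S_{n,i}:=\sum_ja_{i,j}\xi_{i,j}$ have variances $O(1/n)$. Multiplying the columns by independent random signs preserves both $G$ and the law of $\xi$. Hence $\E[Ge^{\ii S_n}]=\E[G\prod_i\cos S_{n,i}]$. The product tends to $e^{-v/2}$ in probability, because $\max_i|S_{n,i}|\to0$ and $\sum_iS_{n,i}^2\to v$ in probability. This proves (\ref{eq:goal}). The case $\beta=\frac12$ is symmetric.
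\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rec}]
By symmetry assume that $\alpha\le\beta$. If $\kappa>0$, the exponent is $2\alpha-\beta-\frac32<0$. For a functional $F$ of $\xi$, write $F_x$ for its value on the shifted field $\xi_{x+\cdot}$.

We apply Section \ref{s:local} with $K:=\lceil(\log n)^2\rceil$. It provides boxes $B\subset Q\subset[1,K^C]^2$ and the following objects.
\begin{itemize}
\item A unit vector $\widehat U$, which is a function of $(\xi_y^2)_{y\in B}$, and an unobserved sign $\sigma$. For neighbours $x,y$, the product $\sigma_x\sigma_y$ is nonzero and equals a known function of $(\widehat U_x,\widehat U_y)$, except with probability $Ce^{-cK}$ (Lemma \ref{lem:sync}).
\item An odd polynomial $\Phi$ in some of the vectors $U_y=\sigma_y\widehat U_y$ with $y+B\subset Q$. It decomposes as $\Phi=\sum_{y\in Q}\phi_1(y)\xi_y+R$, with the bounds of Lemma \ref{lem:cov}.
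\end{itemize}

\noindent\textbf{The estimator.} The points $x\in\Lambda$ with $x+B\subset\Lambda$ form a rectangle. Multiplying the estimated relative signs along a spanning tree of this rectangle gives $\G_n$-measurable variables $\hat\sigma_x$. On an event of probability at least $1-Cn^2e^{-cK}\to1$, we have $\sigma_{(1,1)}=\pm1$ and $\hat\sigma_x=\sigma_{(1,1)}\sigma_x$ for all these $x$.

Let $\Lambda':=\{x\in\Lambda:x+Q\subset\Lambda\}$. For $x\in\Lambda'$, define $\widehat\Phi_x$ by substituting $\hat\sigma_y\widehat U_y$ for each $U_y$ in $\Phi_x$. Since $\Phi$ is odd, $\widehat\Phi_x=\sigma_{(1,1)}\Phi_x$ on the above event. For $z=(s,t)$, let $I_z:=\{1,\dots,[ns]\}\times\{1,\dots,[nt]\}$ and
$$\widehat W^n_z:=n^{-\alpha-\beta}\sum_{x\in I_z\cap\Lambda'}\widehat\Phi_x.$$
By H\"older continuity, and since $\alpha>\alpha+\beta-1$, almost surely $\sup_z|W_z-n^{-\alpha-\beta}\sum_{I_z}\xi_x|=o(n^{1-\alpha-\beta})$. It remains to show that, with probability tending to one,
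\begin{equation}\label{eq:err}
\sup_z\Big|\sum_{x\in I_z\cap\Lambda'}\Phi_x-\sum_{x\in I_z}\xi_x\Big|\le K^Cn^{1+\kappa}.
\end{equation}

\noindent\textbf{The linear part.} For $y\in Q$, the subsets $(I_z\cap\Lambda')+y$ and $I_z$ of $\Lambda$ differ by at most $K^Cn$ points. We have $\sum\phi_1=1$ and $\sum|\phi_1|\le K^C$. So the expression in (\ref{eq:err}), with $\Phi-R$ in place of $\Phi$, is at most $K^Cn\max_\Lambda|\xi_x|$. This maximum is at most $K$ with probability tending to one.

\medskip\noindent\textbf{The remainder.} By Lemma \ref{lem:cov}, every $I\subset\Lambda$ satisfies
$$\E\Big[\Big(\sum_{x\in I}R_x\Big)^2\Big]\le K^C\,\#I\sum_{|u|\le n}(1+|u|)^{6\alpha-6}\le K^Cn^{2\kappa}\,\#I.$$
Each set $I_z\cap\Lambda'$ is a disjoint union of $O(\log^2n)$ products of dyadic intervals. The cardinalities of all such products contained in $\Lambda$ add up to $O(n^2\log^2n)$. By the Cauchy--Schwarz inequality,
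$$\E\Big[\sup_z\Big(\sum_{x\in I_z\cap\Lambda'}R_x\Big)^2\Big]\le K^Cn^{2+2\kappa}\log^4n.$$
Markov's inequality gives (\ref{eq:err}), with a larger $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Let
$$T:=\frac{W_{(1,1)}-w_n}{\delta n^{1-\alpha-\beta}}=\frac1{\delta n}\sum_{x\in\Lambda}\xi_x-\frac{w_n}{\delta n^{1-\alpha-\beta}}.$$
Apply (\ref{eq:ibp}) to $\arctan T$, with $a_x=(\delta n)^{-1}$ on $\Lambda$. Sum over $\Lambda$ and multiply by $\delta/n$. By Lemma \ref{lem:psi}(c),
$$\E\Big[\frac1{1+T^2}\Big]=\frac\delta n\,\E\Big[\arctan(T)\sum_{x\in\Lambda}\psi_x\Big]+o(1).$$
By (\ref{eq:dual}), $\|\sum_\Lambda\eta_x\|_2\le Cn^{2-\alpha-\beta}\le Cn$. Lemma \ref{lem:psi}(b) then gives $\|\sum_\Lambda\psi_x\|_2\le Cn$. Hence $\P(|T|\le1)\le C\delta+o(1)$. The same argument applies to $-w_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Divide $[0,1]^2$ into $p^2$ equal squares. In each weight, move the point at which the sheet is evaluated to the lower left corner of its square. Let $u_x$ be the resulting change in the weight of $\xi_x^2-1$. By \textbf{(H)}, the map $z\mapsto f(W_z)$ is continuous in $L^2$, so $\omega_p:=\sup_{n,x}\E[u_x^2]\to0$ as $p\to\infty$.

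We have $|\E[\xi_xW_z]|\le n^{-\alpha-\beta}$ by \cite[Lemma 4.1]{R}. As in that paper, (\ref{eq:prod}) and Gaussian integration by parts give
$$|\E[u_xu_y(\xi_x^2-1)(\xi_y^2-1)]|\le Cn^{-4(\alpha+\beta)}+Cn^{-2(\alpha+\beta)}|\rho(x-y)|+2\omega_p\rho(x-y)^2.$$
Since $\rho\in\ell^1$ and $\alpha+\beta>\frac12$, the mean square change in $X^n_z(f)$ is at most $C\omega_p+o(1)$. The same holds for $\widetilde X^n_z(f)$, for which only the last term occurs.

We may therefore work with the modified weights and fixed $p$. The variable in the first conditional expectation is then $Z(y^n)$, where $y^n$ is a vector of $mp^2$ sums of the form $n^{-1}\sum(\xi_x^2-1)$. The function $y\mapsto Z(y)$ is bounded, $\mathcal F$-measurable and independent of $n$, and it has an integrable Lipschitz constant. The second conditional expectation is the value of $y\mapsto\E[Z(y)]$ at $y^n$.

The vector $y^n$ is $\G_n$-measurable and bounded in $L^2$. Given $\eps>0$, we can round it to a finite set independent of $n$, with error at most $\eps$ outside an event of probability $\eps$. This changes both terms by $O(\eps)$ in $L^1$. We conclude by applying Theorem \ref{th:ind} to $Z(y)$ for each $y$ in this finite set.
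\end{proof}

\section{Useful lemmas}\label{s:lem}

\subsection{Resampling one sign}

\begin{lemma}\label{lem:psi}
For every $(\alpha,\beta)\in(0,1)^2$, there is a function $\psi$ of polynomial growth such that the variables $\psi_x:=\psi(\xi_x,\eta_x)$ satisfy:
\begin{itemize}
\item[(a)] $\E[\psi_x|\A_x]=0$;
\item[(b)] $\|\sum_xb_x(\psi_x-\eta_x)\|_2\le C\|b\|_{\ell^2}$ for every summable array $b$;
\item[(c)] $\|n^{-2}\sum_{x\in\Lambda}b_x(\xi_x\psi_x-1)\|_2\to0$, uniformly over arrays with $|b_x|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\alpha=\beta=\frac12$, take $\psi_x=\xi_x=\eta_x$. Otherwise $g$ is not constant, so $r_0:=r(0)>1$ by the Cauchy--Schwarz inequality, and $(\xi_0,\eta_0)$ is nondegenerate.

In the Gaussian space of $\xi$, the orthogonal complement of $\{\xi_y:y\ne0\}$ has dimension at most one and contains $\eta_0$. Hence $m:=\xi_0-\eta_0/r_0$ equals $\E[\xi_0|\xi_y,\,y\ne0]$, and the conditional variance is $1/r_0$. Given $\A_0$, the variable $\xi_0$ thus takes the values $\pm|\xi_0|$ with probabilities proportional to $e^{\pm r_0m|\xi_0|}$. Put $w:=\eta_0-\xi_0=(r_0-1)\xi_0-r_0m$. Then
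\begin{equation}\label{eq:orth}
\E[m\eta_0]=\E[w\xi_0]=0,\qquad\E[m\xi_0]=1-1/r_0,\qquad\E[w\eta_0]=r_0-1.
\end{equation}

For a polynomial $P$, let $\psi^P:=P(w)-\E[P(w)|\A_0]$. This is a function of $(\xi_0,\eta_0)$ of polynomial growth. It vanishes almost surely only if $P(t+s)=P(t-s)$ for all $s,t$, that is, only if $P$ is constant. So $\E[\psi^P\widetilde P(w)]=\E[\psi^P\psi^{\widetilde P}]$ defines a scalar product on the polynomials of degree at most $q_0$ modulo constants. We can therefore choose $\psi_0=\psi^P$ such that
$$\E[\psi_0w]=r_0-1,\qquad\E[\psi_0\,\wick{w^l}]=0\quad(2\le l\le q_0).$$
Property (a) holds by construction and stationarity.

Expand $\psi_0=\sum c_{k,l}\,\wick{\xi_0^k\eta_0^l}$. Since $m$ is $\A_0$-measurable, $\psi_0$ is orthogonal to every $\wick{m^k}$. By (\ref{eq:orth}), $c_{k,0}=0$ for all $k$. In the same way $c_{0,1}=1$, and $c_{0,l}=0$ for $2\le l\le q_0$. Thus every term of order at most $q_0$ in $\psi_0-\eta_0$ has $k,l\ge1$. For $x\ne0$ we have $\E[\xi_0\eta_x]=\E[\eta_0\xi_x]=0$. Using (\ref{eq:geb}) for the higher orders, we obtain
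\begin{multline*}
|\E[(\psi_0-\eta_0)(\psi_x-\eta_x)]|\\
\le\sum_{k,l\ge1,\ k+l\le q_0}k!\,l!\,c_{k,l}^2|\rho(x)|^k|r(x)|^l+C\big(|\rho(x)|+|r(x)|\big)^{q_0}.
\end{multline*}
This is summable in $x$ by (\ref{eq:sum}), which proves (b).

The first chaos of $\psi_0$ is $\eta_0$, so $\E[\xi_0\psi_0]=1$. By (\ref{eq:geb}) with $k=1$, the covariance of $\xi_0\psi_0$ and $\xi_x\psi_x$ tends to zero as $|x|\to\infty$. This proves (c).
\end{proof}

\subsection{Local estimators}\label{s:local}

From now on $\beta>\frac34$ and $\alpha\ne\frac12$. Let $\lambda_1\ge\dots\ge\lambda_L>0$ be the eigenvalues of $\Gamma^\beta_L$, with orthonormal eigenvectors $e_1,\dots,e_L$. By the Perron--Frobenius theorem we can take $e_1$ with positive entries.

\begin{lemma}\label{lem:spec}
There is $\gamma>0$ such that, for all $L\ge2$,
$$\lambda_1\asymp L^{2\beta-1},\qquad\sum_p\lambda_p^2\le C\lambda_1^2,\qquad\lambda_2\le(1-\gamma)\lambda_1,$$
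$$\langle e_1,\one\rangle\ge c\sqrt L,\qquad\langle\one,(\Gamma_L^\beta)^{-1}\one\rangle\le CL^{2-2\beta}.$$
\end{lemma}

\begin{proof}
All entries of $\Gamma_L^\beta$ are at least $cL^{2\beta-2}$, so $\lambda_1\ge cL^{2\beta-1}$. Since $\beta>\frac34$, each row has squared norm at most $CL^{4\beta-3}$. This gives $\sum\lambda_p^2\le CL^{4\beta-2}$, and hence the first two claims. It also gives $\max_je_1(j)\le CL^{2\beta-3/2}/\lambda_1\le CL^{-1/2}$. The fourth claim follows from $1\le\langle e_1,\one\rangle\max_je_1(j)$.

For a small $\gamma\in(0,1)$, the matrix $\Gamma^\beta_L-\gamma\lambda_1e_1e_1^T$ therefore has nonnegative entries. It has the positive eigenvector $e_1$, so its spectral radius is $(1-\gamma)\lambda_1$. As $\lambda_2$ is one of its eigenvalues, the third claim follows.

Finally, Parseval's identity, the Cauchy--Schwarz inequality and (\ref{eq:dual}) give $\langle a,\one\rangle^2\le CL^{2-2\beta}\langle a,\Gamma_L^\beta a\rangle$ for all $a\in\R^L$. Take $a=(\Gamma_L^\beta)^{-1}\one$.
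\end{proof}

Fix $\nu>0$ with $2\nu<\min(4\beta-3,4-4\beta)$. Let $K$ be a sufficiently large integer, and put
$$L:=K^{\lceil7/\nu\rceil},\qquad B:=\{1,\dots,K\}\times\{1,\dots,L\},\qquad\Gamma:=\Gamma^\alpha_K.$$
An event is called \emph{likely} if its complement has probability at most $Ce^{-cK}$. Define the following vectors of $\R^K$:
$$Y_j:=\Gamma^{-1/2}(\xi_{i,j})_{1\le i\le K},\qquad N_p:=\lambda_p^{-1/2}\sum_{j=1}^Le_p(j)Y_j,\qquad V:=N_1/\sqrt K.$$
The $K$ coordinates of $(Y_j)_{j\in\Z}$ are independent sequences with covariance $\rho_\beta$. Thus $N_1,\dots,N_L$ are independent standard Gaussian vectors. With $\mu_p:=\lambda_p/\lambda_1$, put
$$M:=\frac1{K\lambda_1}\sum_{j=1}^L(Y_jY_j^T-I)=\frac1K\sum_{p=1}^L\mu_p(N_pN_p^T-I).$$
We approximate $M$ using only the squares of $\xi$, by $\widehat M:=(K\lambda_1)^{-1}\Gamma^{-1/2}A\Gamma^{-1/2}$, where
$$A_{i,i'}:=\sum_{j=1}^L\frac{(\xi_{i,j}^2-1)(\xi_{i',j}^2-1)-2\rho_\alpha(i-i')^2}{4\rho_\alpha(i-i')},\qquad1\le i,i'\le K.$$
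The denominators are nonzero because $\alpha\ne\frac12$.

Let $\widehat U$ be a unit eigenvector for the largest eigenvalue of $\widehat M$, chosen as a measurable function of $\widehat M$. Let $\Pi$ be the orthogonal projection on the top eigenspace of $M$. With the conventions $\sgn0=0$ and $0/0=0$, set
$$\sigma:=\sgn\langle\widehat U,V\rangle,\qquad U:=\sigma\widehat U,\qquad U^*:=\Pi V/|\Pi V|.$$
Note that $U$ is an odd function of $(\xi_x)_{x\in B}$, and that $|U|\le1$.

\begin{lemma}\label{lem:U}
For every sufficiently small fixed $\eps>0$, it is likely that
$$|U-V|\le\eps,\qquad|U^*-V|\le\eps,\qquad|U-U^*|\le C/K.$$
\end{lemma}

\begin{proof}
By (\ref{eq:prod}), $\widehat M-M=(K\lambda_1)^{-1}\Gamma^{-1/2}A'\Gamma^{-1/2}$, where
$$A'_{i,i'}=\frac1{4\rho_\alpha(i-i')}\sum_{j=1}^L\wick{\xi_{i,j}^2\xi_{i',j}^2}.$$
The variance of the last sum is at most $24\sum_{j,j'\le L}\rho_\beta(j-j')^4\le CL^{4\beta-2-2\nu}$. By (\ref{eq:rho}), (\ref{eq:Gamma}) and Lemma \ref{lem:spec}, the Hilbert--Schmidt norm of $\widehat M-M$ is bounded in $L^2$ by $CK^3L^{-\nu}\le CK^{-4}$. Its entries lie in the fourth chaos, so this norm is bounded in $L^K$ by $CK^{-2}$. By Markov's inequality, it is likely that
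\begin{equation}\label{eq:MM}
\|\widehat M-M\|\le1/K.
\end{equation}

Fix $\eps'\in(0,1)$ and an integer $m$. Let $M'$ be the part of $M$ with indices $p>m$. We have $\sum\mu_p^2\le C$, and hence $\mu_p\le C/\sqrt m$ for $p>m$. For a unit vector $u$, Bernstein's inequality for sums of independent centered $\chi^2$ variables gives
$$\P\big(|\langle u,M'u\rangle|>\eps'/2\big)\le2\exp\big(-c\min(\eps'^2K^2,\eps'K\sqrt m)\big).$$
The norm $\|M'\|$ is at most twice the maximum of $|\langle u,M'u\rangle|$ over a $\frac14$-net of the sphere, which can be chosen with at most $9^K$ points (see \cite[Chapters 2 and 4]{V}). So if $m=m(\eps')$ is large enough, it is likely that $\|M'\|\le\eps'$.

It is also likely that the Gram matrix of $N_1/\sqrt K,\dots,N_m/\sqrt K$ is within any prescribed distance of the identity. Gram--Schmidt orthogonalization then gives orthonormal vectors $u_p$ with $\sum_{p\le m}|u_p-N_p/\sqrt K|\le\eps'$. Consequently
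$$\Big\|M-\sum_{p\le m}\mu_pu_pu_p^T\Big\|\le4\eps'+m/K\le5\eps'.$$
The matrix $\sum\mu_pu_pu_p^T$ has top eigenvector $u_1$, and its top spectral gap is at least $\gamma$.

We now use the inequalities of Weyl and Davis--Kahan \cite[Chapter 4]{V}. If a symmetric matrix has top gap at least $\gamma$, a symmetric perturbation of norm $t\le\gamma/4$ leaves a gap at least $\gamma/2$. It moves the unit top eigenvector by at most $Ct/\gamma$, up to sign. Applying this to $M$ gives $|U^*-V|\le C\eps'$. Applying it again with (\ref{eq:MM}) gives $|U-U^*|\le C/K$. In both cases the sign is the correct one, because it is fixed by the scalar product with $V$. It remains to choose $\eps'$ small enough.
\end{proof}

\begin{lemma}\label{lem:sync}
Let $y\in\{(0,1),(1,0)\}$. There are deterministic matrices $J,J'$ such that it is likely that $\sigma\sigma_y=\sgn\langle J\widehat U,J'\widehat U_y\rangle\ne0$.
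\end{lemma}

\begin{proof}
It suffices to find contractions $J,J'$ for which it is likely that $\langle JV,J'V_y\rangle\ge c$. Lemma \ref{lem:U} with small $\eps$ then shows that $\langle JU,J'U_y\rangle>0$ is likely.

For $y=(0,1)$, take $J=J'=I$. The $K$ pairs of corresponding coordinates of $\sqrt KV$ and $\sqrt KV_y$ are independent Gaussian pairs with unit variances. By Lemma \ref{lem:spec}, their correlation is
$$\lambda_1^{-1}\sum_{j,j'}e_1(j)e_1(j')\rho_\beta(j'+1-j)\ge c\lambda_1^{-1}L^{2\beta-2}\langle e_1,\one\rangle^2\ge c.$$
Bernstein's inequality gives the claim.

For $y=(1,0)$, let $\pi$ and $\pi'$ delete the first and the last coordinate respectively. Then $\pi\Gamma^{1/2}V=\pi'\Gamma^{1/2}V_y$. Put $J:=(\Gamma^\alpha_{K-1})^{-1/2}\pi\Gamma^{1/2}$ and $J':=(\Gamma^\alpha_{K-1})^{-1/2}\pi'\Gamma^{1/2}$. We have $JJ^T=J'J'^T=I$. So $\sqrt KJV=\sqrt KJ'V_y$ is a standard Gaussian vector of $\R^{K-1}$, and it is likely that $\langle JV,J'V_y\rangle\ge\frac12$.
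\end{proof}

Sums of translates of $U$ contain higher chaos components, which may inherit the long memory of the columns. The next two lemmas remove this effect. Fix an integer $q\ge3$ with $q(2-2\beta)>1$.

\begin{lemma}\label{lem:bias}
There are an integer $D\in[2L,K^C]$ and an odd polynomial $\Phi$ in the coordinates of $U_{(0,D)},\dots,U_{(0,qD)}$ such that $|\Phi|\le K^C$ and
\begin{equation}\label{eq:bias}
\E\big[\Phi\big((\xi_{i,j}+h_i)_{i,j}\big)\big]=h_1+O(|h|^{q+1})\qquad\text{as }h\to0\text{ in }\R^K.
\end{equation}
In (\ref{eq:bias}), $\Phi$ is viewed as a function of $\xi$ and $K$ is fixed.
\end{lemma}

\begin{proof}
The shift in (\ref{eq:bias}) adds $\theta:=\Gamma^{-1/2}h$ to every $Y_j$. We denote it by $Y+\theta$. The map $\Psi(\theta):=\E[U(Y+\theta)]$ is smooth and odd.

\medskip\noindent\textbf{Invertibility of $\Psi'(0)$.} Differentiating the Gaussian density gives $\Psi'(0)=\E[U\zeta^T]$, where
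$$\zeta:=\sum_{j=1}^L\big((\Gamma_L^\beta)^{-1}\one\big)_jY_j=\sum_p\lambda_p^{-1/2}\langle e_p,\one\rangle N_p.$$
By Lemma \ref{lem:spec}, $\E[\zeta\zeta^T]\le CL^{2-2\beta}I$. Lemma \ref{lem:U} gives $\E[|U-U^*|^2]\le CK^{-2}$. Therefore
$$\|\E[(U-U^*)\zeta^T]\|\le CL^{1-\beta}K^{-1}.$$
For $p\ge2$, the vector $U^*$ is unchanged when $N_p$ is replaced by $-N_p$, so $\E[U^*N_p^T]=0$. If one orthogonal matrix is applied to all the $N_p$, then $U^*$ is transformed by the same matrix. Hence $\E[U^*N_1^T]=K^{-1}\E[\langle U^*,N_1\rangle]I$. The scalar product is nonnegative, and its mean is at least $\sqrt K/2$ by Lemma \ref{lem:U}. By Lemma \ref{lem:spec},
$$\E[U^*\zeta^T]=\tau I,\qquad\tau\ge cL^{1-\beta}K^{-1/2}.$$
For large $K$, it follows that $\Psi'(0)$ is invertible and $\|\Psi'(0)^{-1}\|\le C\sqrt K$.

\medskip\noindent\textbf{Inversion up to order $q$.} We use the following dimension-free bound. If $p_\Sigma$ is a centered Gaussian density with covariance $\Sigma\ge cI$, its directional derivatives satisfy
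\begin{equation}\label{eq:der}
\int|\partial_{v_1}\cdots\partial_{v_k}p_\Sigma|\le C_k|v_1|\cdots|v_k|.
\end{equation}
Indeed, the derivative is $\pm p_\Sigma$ times the Wick product of the linear forms $\langle\Sigma^{-1}v_i,\cdot\rangle$. By (\ref{eq:Gamma}) and (\ref{eq:der}), the partial derivatives of $\Psi$ at $0$ of order at most $q$ are bounded by $CL^{q/2}$.

Let $\mathcal P$ be the space of odd polynomials on $\R^K$ of degree at most $q$, normed by the sum of the absolute values of the coefficients. Let $\mathcal T_0P\in\mathcal P$ be the Taylor polynomial of order $q$ of $P\circ\Psi$ at $0$. Then $\mathcal T_0=\mathcal D+\mathcal N$, where $\mathcal DP=P\circ\Psi'(0)$ and $\mathcal N$ maps each monomial to a sum of monomials of higher degree. The norms of $\mathcal D^{-1}$ and $\mathcal N$ are at most $K^C$, and $(\mathcal D^{-1}\mathcal N)^q=0$. Hence $\|\mathcal T_0^{-1}\|\le K^{C_0}$ for some constant $C_0$.

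\medskip\noindent\textbf{Products over distant boxes.} Let $D\ge2L$. To the monomial $P(u)=u_{i_1}\cdots u_{i_k}$ of $\mathcal P$, with $i_1\le\dots\le i_k$, associate
$$\Phi^P:=\prod_{l=1}^k\big(U_{(0,lD)}\big)_{i_l},$$
and extend this definition by linearity. Then $|\Phi^P|\le\|P\|$. Let $\mathcal T_1P\in\mathcal P$ be the Taylor polynomial of order $q$ of the odd function $\theta\mapsto\E[\Phi^P(Y+\theta)]$.

For a monomial $P$ as above, let $\Sigma_1$ be the covariance of $(Y_{lD+j})_{1\le l\le k,\,1\le j\le L}$. Let $\Sigma_0$ be obtained by making the $k$ blocks independent. Under $\Sigma_0$, the expectation of $\Phi^P(Y+\theta)$ is $P(\Psi(\theta))$. The entries of $\Sigma_1-\Sigma_0$ are bounded by $CD^{2\beta-2}$. Moreover $\Sigma_t:=(1-t)\Sigma_0+t\Sigma_1\ge cI$ for $t\in[0,1]$, by (\ref{eq:Gamma}), and
$$\partial_tp_{\Sigma_t}=\frac12\sum_{a,b}(\Sigma_1-\Sigma_0)_{a,b}\,\partial_a\partial_bp_{\Sigma_t}.$$
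By (\ref{eq:der}), each coefficient of $\mathcal T_1P-\mathcal T_0P$ is at most $C(KL)^2L^{q/2}D^{2\beta-2}$ in absolute value. Thus $\|\mathcal T_1-\mathcal T_0\|\le K^{C_1}D^{2\beta-2}$, where $C_0$ and $C_1$ do not depend on $D$.

Take for $D$ a sufficiently large fixed power of $K$. Then $\mathcal T_1$ is invertible and $\|\mathcal T_1^{-1}\|\le2K^{C_0}$. We set $\Phi:=\Phi^P$, where $\mathcal T_1P$ is the linear form $\theta\mapsto(\Gamma^{1/2}\theta)_1$, whose norm is at most $\sqrt K$.
\end{proof}

The functional $\Phi$ depends only on the values of $\xi$ in $Q:=\{1,\dots,K\}\times\{1,\dots,(q+1)D\}$.

\begin{lemma}\label{lem:cov}
We have $\Phi=\sum_{y\in Q}\phi_1(y)\xi_y+R$, where $\sum\phi_1=1$, $\sum|\phi_1|\le K^C$ and
$$\sum_{v\in\Z}|\E[R\,R_{(u,v)}]|\le K^C(1+|u|)^{6\alpha-6},\qquad u\in\Z.$$
\end{lemma}

\begin{proof}
Since $\Phi$ is odd, its chaos expansion is $\Phi=\sum_{k\text{ odd}}\Phi^{(k)}$, where
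$$\Phi^{(k)}=\sum_{x_1,\dots,x_k\in Q}\phi_k(x_1,\dots,x_k)\,\wick{\xi_{x_1}\cdots\xi_{x_k}}$$
and $\phi_k$ is symmetric. Put $R:=\Phi-\Phi^{(1)}$. By (\ref{eq:Gamma}), the covariance of $\xi$ on $Q$ is at least $cK^{-1}I$. As $\|\Phi\|_2\le K^C$ and $\#Q\le K^C$, it follows that $\sum|\phi_k|\le K^C$ for $k\le q$.

The Cameron--Martin formula gives $\E[\Phi(\xi+a)]=\sum_k\langle\phi_k,a^{\otimes k}\rangle$ for $a\in\R^Q$. Write $x_l=(i_l,j_l)$, $\mathbf i=(i_l)_l$ and $\mathbf j=(j_l)_l$. A symmetric tensor is determined by its polynomial, so (\ref{eq:bias}) implies that $\sum\phi_1=1$ and
\begin{equation}\label{eq:cancel}
\sum_{\mathbf j}\phi_k(\mathbf i,\mathbf j)=0\qquad\text{for all }\mathbf i\text{ and }3\le k\le q.
\end{equation}
For these values of $k$, we can use (\ref{eq:cancel}) to write $\E[\Phi^{(k)}\Phi^{(k)}_{(u,v)}]$ as
$$k!\sum_{\mathbf i,\mathbf j,\mathbf i',\mathbf j'}\phi_k(\mathbf i,\mathbf j)\phi_k(\mathbf i',\mathbf j')\prod_{l=1}^k\rho_\alpha(u+i'_l-i_l)\,\Big[\prod_{l=1}^k\rho_\beta(v+j_l'-j_l)-\rho_\beta(v)^k\Big].$$
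Since $k\ge3$, the first product is bounded by $K^C(1+|u|)^{6\alpha-6}$. The function $\rho_\beta$ is bounded by $1$ and has total variation $2$. So the sum over $v$ of the absolute value of the bracket is at most $2\sum_l|j'_l-j_l|\le K^C$. This gives the required bound for the orders $3\le k\le q$.

The cross-covariance matrix of $(\xi_x)_{x\in Q}$ and its translate by $(u,v)$ has norm at most $K^C(1+|u|)^{2\alpha-2}(1+|v|)^{2\beta-2}$. By (\ref{eq:geb}), the orders $k>q$ together contribute at most
$$K^C(1+|u|)^{q(2\alpha-2)}(1+|v|)^{q(2\beta-2)}$$
to $|\E[R\,R_{(u,v)}]|$. Since $q\ge3$ and $q(2-2\beta)>1$, summing over $v$ completes the proof.
\end{proof}

\end{document}
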